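# Solving Totally Sign-Nonsingular Linear Programs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program $\max\{cx \mid Ax=b,\ x\ge 0\}$ is sign-solvable if the signs of $A$, $b$, and $c$ determine which sign patterns occur among its optimal solutions. For the subclass of totally sign-nonsingular programs, Iwata and Kakimura found one such pattern in $\mathrm O(m\gamma)$ time, where $m$ counts the equations and $\gamma$ the nonzero coefficients. We reduce this bound to $\mathrm O(\gamma\log m)$. Our algorithm covers a larger class, namely the sign-solvable programs for which the sign patterns of the feasible solutions are determined as well. We also characterize all sign-solvable programs that have an optimal solution, and show that they can be recognized and solved in $\mathrm O(m\gamma)$ time. The known hardness of recognizing sign-solvability is therefore due entirely to programs without optimal solutions.

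## 1 Introduction

We consider linear programs of the form

$$\mathrm{LP}(A,b,c):\qquad \begin{array}{ll}\text{maximize} & cx\\ \text{subject to} & Ax=b,\\ & x\ge 0,\end{array}$$

in which the signs of the coefficients are known but their magnitudes may not be. A *realization* of $\mathrm{LP}(A,b,c)$ is any program obtained by changing the magnitudes of the nonzero coefficients while keeping their signs. The program is *sign-solvable* if the set of sign patterns of optimal solutions is the same for all realizations. This set is allowed to be empty. We write $m$ for the number of rows of $A$, and $\gamma$ for the total number of nonzero entries of $A$, $b$, and $c$.

The corresponding question for linear equations is a classical part of qualitative matrix theory; see Klee, Ladner, and Manber [11] and Brualdi and Shader [3]. Iwata and Kakimura [8] extended the theory to linear programming. They proved that recognizing sign-solvability is co-NP-hard, and then isolated a tractable subclass. A matrix is *totally sign-nonsingular* if its sign pattern determines the sign of every minor that uses all the rows. A linear program is totally sign-nonsingular if $A$ has full row rank and both $(A\ \ {-b})$ and $\binom{-c}{A}$ have this property. Such a program is sign-solvable, and the main theorem of [8, Theorem 8.6] finds the sign pattern of one of its optimal solutions in $\mathrm O(m\gamma)$ time. We know of no later improvement of either the bound or the class.

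We improve both. Our main result is a deterministic $\mathrm O(\gamma\log m)$ algorithm for the case in which $\mathrm{LP}(A,b,c)$ and $\mathrm{LP}(A,b,0)$ are both sign-solvable (Theorem 6.6). Every totally sign-nonsingular program satisfies this hypothesis. So does Example 1 of [8], which is not totally sign-nonsingular. The algorithm returns the sign pattern of an optimal vertex, together with a description of the sign patterns of all optimal solutions. When the magnitudes are known, the vertex itself costs only $\mathrm O(\gamma+m\log m)$ further arithmetic operations, whereas [8] uses Gaussian elimination for this purpose. As in [8], the hypothesis is assumed and is not tested within this time bound.

The algorithm rests on a combinatorial characterization of the sign-solvable programs that have an optimal solution (Theorem 4.1). The characterization also gives an $\mathrm O(m\gamma)$ algorithm that takes arbitrary sign patterns, decides whether the program is sign-solvable and has an optimal solution, and solves it if so (Theorem 5.4). The bound of [8] thus extends to every sign-solvable program, and the only hard part of recognition is to decide whether no realization has an optimal solution. We do not obtain a nearly linear bound in this generality.

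Mixed paths and unisigned partitions, which we use throughout, come from Kim and Shader [9] and from [8]. The path-by-path procedure of Section 5 is modeled on the contraction algorithm of [8]. Both may scan the whole matrix up to $m$ times. To avoid this, we arrange the rows in the decomposition tree of Fischer, Morris, and Shapiro [5], which we compute by an algorithm of Babenko [1]. The tree tells us in which direction each row may be used, and one pass then suffices.

Section 2 fixes notation, and Section 3 collects facts about matrices without mixed cycles. Section 4 proves the characterization, and Section 5 derives the recognition algorithm. The nearly linear algorithm is given in Section 6, which does not depend on Section 5.

## 2 Matrices and Mixed Paths

Let $U$ and $V$ be the row and column sets of $A$. In time bounds we assume $m\ge2$ and $|U|+|V|=\mathrm O(\gamma)$. The latter holds once equations and variables with no nonzero coefficient are discarded.

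Put $A_{\rm p}=(A\ \ {-b})=(a_{ij})$, index its last column by $g$, and let $W=V\cup\{g\}$. We set $c_g=0$ and extend each feasible solution by $x_g=1$. A feasible solution is then a nonnegative null vector of $A_{\rm p}$, and we identify its sign pattern with its support, which contains $g$.

The two *sides* of a row $i$ are $W_i^+=\{j\mid a_{ij}>0\}$ and $W_i^-=\{j\mid a_{ij}<0\}$. For $J\subseteq W$, let $U(J)$ be the set of rows with a nonzero entry in $J$. We call $J$ *balanced* if it meets both sides of every row in $U(J)$. The support of a nonnegative null vector is balanced. Conversely, the characteristic vector of a balanced set is a null vector in some realization.

A union of balanced sets is balanced, so every $J$ has a largest balanced subset, denoted by $\operatorname{core}(J)$. To compute it in $\mathrm O(\gamma)$ time, repeatedly take a row that meets the current set on one side only, and delete that side from the set. This is the unisigned partition of [8].

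If $g\notin\operatorname{core}(W)$, every realization is infeasible. Otherwise we delete the columns outside $\operatorname{core}(W)$, which vanish in all feasible solutions, and then delete the zero rows. Both sides of every remaining row are nonempty. We call such a program *reduced*. Except in Theorems 5.4 and 6.6 and the outline in Section 6.1, programs are assumed to be reduced.

Each row $i$ has two *arcs* $(i,+)$ and $(i,-)$. The arc $e=(i,\sigma)$ has *head* $H(e)=W_i^{\sigma}$, *tail* $T(e)=W_i^{-\sigma}$, and *reverse* $\bar e=(i,-\sigma)$. A *mixed path* from $j_0$ to $j_k$ is a sequence

$$j_0,\ e_1,\ j_1,\ \dots,\ e_k,\ j_k\qquad(k\ge0)$$

of distinct columns and of arcs in distinct rows, with $j_{t-1}\in T(e_t)$ and $j_t\in H(e_t)$. A *mixed cycle* is defined likewise, except that $k\ge2$ and $j_k=j_0$. The path or cycle is *in* $J$ if all the columns $j_t$ belong to $J$.

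A *selection* of a balanced set $J$ is a multigraph on $J$ with one edge for each $i\in U(J)$, joining a column of $W_i^+\cap J$ to a column of $W_i^-\cap J$. The mixed paths and cycles in $J$ are exactly the paths and cycles of its selections. Selections play the same role as switchings in the theory of proof nets; see [12].

**Lemma 2.1.** *Let $P$ be balanced, and let $J_0\subseteq P$ meet both sides of at least $|J_0|-1$ rows. In $\mathrm O(\gamma)$ time we can find a balanced set $J$ with $J_0\subseteq J\subseteq P$ and $|U(J)|\ge|J|-1$.*

*Proof.* Start with $J_0$. While some row meets the current set on one side only, add a column of $P$ from its other side. Each addition increases the number of rows met on both sides. $\square$

Our algorithms use the following form of Horn propagation [4]. Start with a set $D=D_0$ of *marked* columns. An arc $e$ with $H(e)\subseteq D$ and $T(e)\not\subseteq D$ may *fire*. Firing adds $T(e)$ to $D$ and makes $e$ the *parent* of each newly marked column. A row fires at most once, and a propagation takes $\mathrm O(\gamma)$ time.

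A *trace* of a marked column is obtained by passing to its parent, then to any column in the head of the parent, and so on until $D_0$ is reached. Firing times decrease along a trace, so it is a mixed path. If the column lies in a balanced set $B$, it has a trace in $B$.

## 3 Matrices without Mixed Cycles

A *decomposition tree* of a nonempty balanced set $J$ is a rooted binary tree of nonempty subsets of $J$ with the following properties.

- The root is $J$, and each internal node is the disjoint union of its two children.
- The internal nodes correspond bijectively to the rows in $U(J)$.
- For each $i\in U(J)$, one child of the node of $i$ contains $W_i^+\cap J$ and the other contains $W_i^-\cap J$.

The node of a row is also called the node of its two arcs. Fischer, Morris, and Shapiro [5] proved that such a decomposition exists when $J$ has no mixed cycle, in which case the submatrix is called mixed dominating. To compute it we use the next theorem, which builds on the work of Gabow, Kaplan, and Tarjan [7].

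**Theorem 3.1** (Babenko [1]). *Given a graph $G$ with a perfect matching, one can in linear time decide whether $G$ has an alternating cycle and, if it has none, construct a rooted binary tree of vertex subsets with the following properties. The root is the whole vertex set. A leaf induces a subgraph with no closed alternating walk. The children $X_1,X_2$ of any other node $X$ are disjoint subsets of $X$ joined by exactly one edge, and every closed alternating walk in $G[X]$ has all its vertices in $X_1\cup X_2$.*

Here each vertex is stored at the lowest node containing it. The tree is the weak acyclic decomposition of [1, Sections 3 and 4], applied to the bidirected graph in which matching edges leave both ends and all other edges enter both ends. This graph has the degree and loop properties required there.

**Proposition 3.2.** *In $\mathrm O(\gamma)$ time we can decide whether a nonempty balanced set $J$ has a mixed cycle, and construct a decomposition tree if it has none.*

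*Proof.* Take a matching edge $i^+i^-$ for each $i\in U(J)$ and a matching edge $j'j''$ for each $j\in J$. Join $i^\sigma$ to both $j'$ and $j''$ whenever $j\in W_i^\sigma$. The resulting graph has an alternating cycle if and only if $J$ has a mixed cycle. Suppose it has none, and take the tree of Theorem 3.1.

Let $G_i$ be the connected subgraph induced by $i^+$, $i^-$, and their neighbors. Every vertex of $G_i$ lies on a closed alternating walk of the form $i^-,i^+,j',j'',i^+,i^-,k',k'',i^-$. Hence the lowest node $X$ containing $G_i$ is not a leaf, and its children split $G_i$ into two nonempty parts joined by one edge. This edge is $i^+i^-$, since every other edge of $G_i$ lies in a triangle. Identify $j$ with $j'$ and assign $X$ to $i$. The two sides of $i$ within $J$ lie in different children of $X$, and different rows receive different nodes.

Working upward, we build for each $X$ a tree whose leaves partition the columns in $X$. For a leaf $X$ this is a single node. If $X$ is assigned to a row, join the trees of its children under a new root. Otherwise substitute the second tree for a leaf of the first, and move the columns of that leaf to a leaf of the second tree. In both cases, put the columns of $X\setminus(X_1\cup X_2)$ into any leaf. These operations preserve the separation of sides, so the final tree is a decomposition tree. With linked lists they take linear time in total. $\square$

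**Lemma 3.3.** *Fix a decomposition tree of $J$. Let $\pi$ be a mixed path in $J$ from $u$ to $v\ne u$, and let $\nu$ be the smallest node containing $u$ and $v$. Then $\nu$ is internal and contains the nodes of all arcs of $\pi$. Moreover, $\pi$ consists of a path in one child of $\nu$, an arc at $\nu$, and a path in the other child.*

*Proof.* The nodes of consecutive arcs share a column and are therefore nested. It follows that the node $\nu'$ of some arc of $\pi$ contains the nodes of all the others. Each other arc stays within one child of $\nu'$, so $\pi$ changes child exactly once. Thus $\nu'=\nu$. $\square$

An *S-set* is a balanced set $B\ni g$ all of whose selections are spanning trees. Equivalently, $B$ has no mixed cycle and $|U(B)|=|B|-1$. Any two columns of an S-set are joined by a mixed path in it. By Lemma 2.1 with $J_0=\{g\}$, a balanced set that contains $g$ and has no mixed cycle contains an S-set, which can be found in $\mathrm O(\gamma)$ time.

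The submatrices $A_{\rm p}[U(B),B]$ of S-sets are S-matrices in the sense of qualitative matrix theory. The next two lemmas are essentially known (see [3, 6, 10]), and we prove them for completeness.

**Lemma 3.4.** *If $J\ni g$ is balanced and has no mixed cycle, every realization has a feasible solution with support $J$. For an S-set $B$, the square matrix $A_B=A[U(B),B\setminus\{g\}]$ is nonsingular. Hence the solution with support $B$ is unique and is a vertex. It can be computed with $\mathrm O(\gamma+m\log m)$ arithmetic operations.*

*Proof.* For each node of a decomposition tree, we construct a positive vector on that node which satisfies the rows at and below it. On a leaf take the all-one vector. At an internal node, the vectors on the two children contribute nonzero amounts of opposite signs to its row. Multiplying one of them by a positive number therefore satisfies that row. At the root, normalize so that $x_g=1$.

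For an S-set there are $|U(B)|+1=|B|$ leaves, so all leaves are singletons. The same induction shows that the null space is a line. It is spanned by a positive vector, so $A_B$ is nonsingular. If we always rescale the smaller child, each of the at most $m+1$ entries is rescaled $\mathrm O(\log m)$ times. $\square$

For a selection $\tau$ of a set containing $g$, let $M_\tau$ be its incidence matrix with column $g$ deleted. Before the deletion, row $i$ has $+1$ at the end in $W_i^+$ and $-1$ at the end in $W_i^-$. When $M_\tau$ is square, its determinant is $\pm1$ if $\tau$ is a tree and zero otherwise.

**Lemma 3.5.** *If $J$ is the support of a feasible solution in every realization and $|U(J)|\ge|J|-1$, then $J$ is an S-set.*

*Proof.* Let $M$ be any realization of $A_{\rm p}[U(J),J]$. Suppose $yM=0$ with $y_i\ne0$. Doubling one nonzero entry of row $i$ gives a realization $M'$ such that $yM'$ has exactly one nonzero entry. Then $M'$ has no positive null vector, a contradiction. So the rows of $M$ are independent, $|U(J)|=|J|-1$, and the null space of $M$ is spanned by a positive vector.

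Choose $M$ so that the entries on the two sides of each row sum to $1$ and $-1$. After deleting column $g$, its determinant is nonzero, and by multilinearity it is a convex combination of the numbers $\det M_\tau$. Hence some selection is a tree.

Suppose another selection is not a tree. Changing one end of one edge at a time, we find a tree selection $\tau$ that ceases to be a tree when the edge $uv$ of some row $i$ is replaced by $u'v$. The components of $\tau-uv$ are then $J_1\ni u$ and $J_2\ni u',v$. In the full incidence matrix of $\tau$, change row $i$ so that its entries at $u,u',v$ are $\pm(1,2,-1)$, with the signs of $A_{\rm p}$. The new matrix has full row rank, and its null space is spanned by the vector equal to $1$ on $J_1$ and $-1$ on $J_2$. It is a limit of realizations, so some realization has a null vector with entries of both signs. This is a contradiction. $\square$

## 4 Combinatorial Criterion for Sign-Solvability

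Define

$$K^+=\{g\}\cup\{j\mid c_j>0\},\qquad K^-=\{g\}\cup\{j\mid c_j<0\}.$$

Let $B$ be an S-set. An arc is *active* for $B$ if it lies on a mixed path in $B$ from a column of $K^+$ to a column of $K^-$. We call $B$ *closed* if it contains $K^+$ and the head of every active arc. Let $N(B)$ be the set of columns outside $B$ that belong to $K^-$ or to the tail of an active arc, and put

$$P(B)=\operatorname{core}(W\setminus N(B)).$$

Note that $B\subseteq P(B)$.

**Theorem 4.1.** *A reduced program is sign-solvable and has an optimal solution if and only if it has a closed S-set $B$ such that $P(B)$ has no mixed cycle. In that case the following hold.*

- *The set $P=P(B)$ is the same for all closed S-sets, and these are exactly the S-sets contained in $P$.*
- *In every realization, the supports of the optimal solutions are exactly the balanced sets $J$ with $g\in J\subseteq P$.*

We call $P$ the *optimal support*.

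**Example 1.** Let the sign patterns be

$$c=\begin{pmatrix}-&0&0&0&0&0\end{pmatrix},\qquad A=\begin{pmatrix}+&+&0&0&0&0\\ +&-&-&-&0&0\\ 0&0&+&-&+&0\\ 0&0&+&-&0&-\end{pmatrix},\qquad b=\begin{pmatrix}+\\0\\0\\0\end{pmatrix}.$$

The S-set $B=\{g,1,2\}$ has the active arcs $(1,+)$ and $(2,+)$, and is closed. Since $N(B)=\{3,4\}$ and $P(B)=B$, the program is sign-solvable. The last two rows form a mixed cycle with columns 3 and 4. By Corollary 4.4 below, the sign patterns of the feasible solutions depend on the magnitudes.

The proof of Theorem 4.1 requires the signs of the dual variables. Given an S-set $B$ and a realization, define $y=c[B\setminus\{g\}]A_B^{-1}$ on $U(B)$, and $y_i=0$ for the other rows. For $e=(i,\sigma)$ put $\varphi(e)=-\sigma y_i$. The reduced cost of $j\in V$ is

$$z_j=c_j-\sum_i y_ia_{ij}=c_j+\sum_{e=(i,\sigma):\ j\in H(e)}|a_{ij}|\,\varphi(e).\tag{1}$$

It is zero for $j\in B\setminus\{g\}$.

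**Lemma 4.2.** *If $e$ is active, then $\varphi(e)>0$ in some realization. If $e$ is not active, then $\varphi(e)\le0$ in every realization, with strict inequality exactly when $\bar e$ is active.*

*Proof.* We may assume that the row of $e$ is in $U(B)$. Let $x$ be the feasible solution with support $B$, and put $\rho_i=\sum_{j\in W_i^+}a_{ij}x_j>0$ for $i\in U(B)$. Draw a random selection $\tau$ of $B$ by choosing, independently on each side of each row $i$, the column $j$ with probability $|a_{ij}|x_j/\rho_i$. The rows of $M_\tau$ are independent random vectors, and

$$M:=\operatorname{diag}(\rho)^{-1}A_B\operatorname{diag}(x[B\setminus\{g\}])=\mathbb E[M_\tau].$$

By Lemma 3.4, the determinant has constant sign on the connected set of matrices with the sign pattern of $A_B$. Each $M_\tau$ is a limit of such matrices and has determinant $\pm1$. Thus $\det M_\tau$ does not depend on $\tau$. Minors are multilinear in the rows, so each minor of $M$ is the expectation of the corresponding minor of $M_\tau$. Cramer's rule now gives $M^{-1}=\mathbb E[M_\tau^{-1}]$.

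The $(k,i)$-entry of $M_\tau^{-1}$, denoted by $\chi_\tau(k,i)$, is $+1$ or $-1$ if the path from $g$ to $k$ in $\tau$ uses $(i,+)$ or $(i,-)$, respectively, and is zero otherwise. For $e=(i,\sigma)$ we obtain

$$\varphi(e)=\frac1{\rho_i}\sum_{\tau}\ \sum_{k\in B\setminus\{g\}}\Pr(\tau)\,x_k\,\bigl(-\sigma c_k\chi_\tau(k,i)\bigr).\tag{2}$$

Every selection has positive probability. The term of $(\tau,k)$ is therefore positive exactly when $e$ lies on the path from $g$ to $k$ and $c_k<0$, or on the path from $k$ to $g$ and $c_k>0$. In either case $e$ is active.

Conversely, let $e$ lie on the path from $s\in K^+$ to $t\in K^-$ in a selection. Depending on which side of the edge of $e$ contains $g$, the arc $e$ lies on the path from $g$ to $t$ or on the path from $s$ to $g$. Hence (2) has a positive term if and only if $e$ is active. By symmetry, it has a negative term if and only if $\bar e$ is active. This proves the second assertion.

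For the first, take a positive term $(\tau,k)$. Choose the magnitudes so that $x=1$ on $B$, all $\rho_i=1$, and $\Pr(\tau)$ is close to one. Let $|c_k|=1$ and let the other costs be close to zero. Then this term dominates (2). $\square$

**Lemma 4.3.** *Let $B$ be an S-set.*

(a) *If $B$ is closed, then in every realization the optimal solutions are exactly the feasible solutions with support contained in $P(B)$.*

(b) *If the solution with support $B$ is optimal in every realization, then $B$ is closed.*

*Proof.* (a) Let $j\notin B$. Since $B$ is closed, Lemma 4.2 shows that no term on the right of (1) is positive, and that some term is negative exactly when $j\in N(B)$. Every feasible $x$ satisfies $cx=yb+\sum_{j\in V} z_jx_j\le yb$. Equality holds exactly when $x$ vanishes on $N(B)$, as the solution with support $B$ does. Supports are balanced, so a support avoids $N(B)$ if and only if it lies in $P(B)$.

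(b) Suppose $B$ is not closed. By Lemma 4.2, we can choose the magnitudes in the columns of $B$, which determine $y$, so that the right side of (1) has a positive term for some $j\notin B$. Enlarge the coefficient $c_j$ or $|a_{ij}|$ of that term until $\sum_{k\notin B}z_k>0$.

The rows outside $U(B)$ do not affect $z$, and both of their sides lie outside $B$. Choose their magnitudes so that each of these rows sums to zero. Since $A_B$ is nonsingular, there is $d\in\mathbb R^V$ with $Ad=0$ and $d_k=1$ for all $k\notin B$. This is a feasible direction at the solution with support $B$, and $cd=\sum_{k\notin B}z_k>0$. That solution is therefore not optimal. $\square$

*Proof of Theorem 4.1.* Suppose $B$ is closed and $P(B)$ has no mixed cycle. Lemmas 3.4 and 4.3(a) give the stated description of the optimal supports, and hence sign-solvability. For any closed S-set $B'$, Lemma 4.3(a) shows that $P(B')$ is the union of the supports of the optimal solutions over all realizations. Thus $B'\subseteq P(B')=P(B)$. Conversely, an S-set contained in $P(B)$ is closed by Lemma 4.3.

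Now suppose the program is sign-solvable and has an optimal solution. Let $B$ be the support of an optimal vertex. The columns in $B\setminus\{g\}$ are independent, so $|U(B)|\ge|B|-1$. By sign-solvability, $B$ supports an optimal solution in every realization. It is an S-set by Lemma 3.5, and it is closed by Lemma 4.3(b).

Assume that $P(B)$ has a mixed cycle. Apply Lemma 2.1 to the columns of the cycle together with $g$. We obtain a balanced set $J\subseteq P(B)$ that contains them and satisfies $|U(J)|\ge|J|-1$. In some realization $J$ supports a feasible solution, which is optimal by Lemma 4.3(a). It therefore supports an optimal solution in every realization. By Lemma 3.5 it is an S-set, which is impossible because it contains the cycle. $\square$

**Corollary 4.4.** *For a reduced program, the following hold.*

(a) *$\mathrm{LP}(A,b,0)$ is sign-solvable if and only if $W$ has no mixed cycle.*

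(b) *If $\mathrm{LP}(A,b,c)$ is sign-solvable, it has an optimal solution if and only if $c_j\le0$ for all $j\in\operatorname{core}(V)$.*

*Proof.* Since $W$ is balanced, some realization is feasible. For $c=0$, every S-set is closed and has $P(B)=W$. An S-set exists if $W$ has no mixed cycle, so Theorem 4.1 gives (a).

A vector $d\ge0$ with $Ad=0$ and $cd>0$ exists in some realization exactly when $\operatorname{core}(V)$ contains a column of positive cost. If it exists, that realization has no optimal solution. Otherwise every feasible realization has one. Sign-solvability now gives (b). $\square$

We claim no novelty for (a), which is close to results in [6, 9].

## 5 Recognizing Sign-Solvable Programs with an Optimal Solution

To apply Theorem 4.1, we first compute a candidate for the optimal support and then verify it.

### 5.1 Finding the Optimal Support

The following procedure grows a set $C$ of columns and a set $F$ of arcs. A row is *unused* if neither of its arcs is in $F$. We write

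$$K_F^+=K^+\cup\bigcup_{e\in F}H(e),\qquad K_F^-=K^-\cup\bigcup_{e\in F}T(e).$$

**Procedure:** $\mathsf{GrowTree}$

**Step 1:** Set $C=\{g\}$ and $F=\emptyset$.

**Step 2:** Use only unused rows in the following propagations.

- If there is $s\in K_F^+\setminus C$, propagate from $C$ as long as possible. Report failure if $s$ is not marked.
- If $K_F^+\subseteq C$, propagate from $K_F^-\setminus C$, and stop as soon as some $s\in C$ is marked. If this never happens, return $\operatorname{core}(W\setminus(K_F^-\setminus C))$.

**Step 3:** Take any trace of $s$. Add its columns to $C$ and its arcs to $F$, and go to Step 2.

Each added trace has positive length, has exactly one column in the previous set $C$, and runs from $K_F^+$ to $K_F^-$. By induction, the arcs of $F$ belong to distinct rows, both sides of each of them meet $C$, and

$$|F|=|C|-1,\qquad C\subseteq K_F^+\cap K_F^-.\tag{3}$$

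There are at most $m+1$ iterations, so the procedure takes $\mathrm O(m\gamma)$ time on every input.

**Lemma 5.1.** *Let $B$ be an S-set containing $C$. If a mixed path $\pi$ in $B$ from $K_F^+$ to $K_F^-$ has only unused rows, all its arcs are active.*

*Proof.* Form a digraph whose vertices are the columns of $B$ and the arcs of $F$ and $\pi$. It has an edge $j\to e$ when $j\in T(e)$, and an edge $e\to j$ when $j\in H(e)$. The arcs belong to distinct rows, so a directed cycle would be a mixed cycle in $B$. The digraph is thus acyclic, and its walks between columns are mixed paths.

A column of $K_F^+\setminus K^+$ lies in the head of an arc of $F$, whose tail meets $C\subseteq K_F^+\cap B$. Repeating this step extends $\pi$ backward until it reaches $K^+$. Symmetrically, $\pi$ extends forward to $K^-$. $\square$

**Lemma 5.2.** *If the program has a closed S-set $B$, then $\mathsf{GrowTree}$ returns $P(B)$.*

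*Proof.* We first show by induction that all arcs of $F$ are active for $B$, which implies $C\subseteq K_F^+\subseteq B$. The trace in Step 3 starts in $K_F^+\subseteq B$. Any proper initial segment that lies in $B$ and ends at a column can be continued to a trace in $B$. The next arc is the same in both traces, being the parent of that column. It is active by Lemma 5.1, so its whole head lies in $B$. Thus the chosen trace stays in $B$ and consists of active arcs.

Next, suppose a propagation in Step 2 cannot be continued, and its marked set $D$ either contains $C$ or is disjoint from $C$. We claim that

$$D\cap K_F^-\cap B\ne\emptyset\quad\Longrightarrow\quad K_F^+\subseteq D.\tag{4}$$

Otherwise take $s\in K_F^+\setminus D$ and $t\in D\cap K_F^-\cap B$. Choose a selection of $B$ in which the rows of $F$ have both ends in $C$, and every other end lies outside $D$ whenever possible. Its path from $s$ to $t$ has an arc $e$ leading from an unmarked column to a marked one. The row of $e$ is unused, by the assumption on $D$. The maximal subpath of unused rows through $e$ runs from $\{s\}\cup C$ to $\{t\}\cup C$. By (3) and Lemma 5.1, $e$ is active, so $H(e)\subseteq B$. The choice of the selection gives $H(e)\subseteq D$. Hence $e$ can fire, a contradiction.

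In the first case of Step 2 we have $g\in D$, so (4) excludes failure. At termination we have $g\notin D$ and $K_F^-\setminus C\subseteq D$, so (3) and (4) give

$$K_F^+=C=K_F^-\cap B.$$

In every selection of $B$, the $|C|-1$ edges of the rows of $F$ therefore lie in $C$, and they form a spanning tree of $C$. An active arc lies on a mixed path in $B$ between two columns of $C$, so its row is a row of $F$. Either the arc belongs to $F$, or its tail is the head of an arc of $F$ and lies in $B$. Consequently $N(B)=K_F^-\setminus C$. $\square$

### 5.2 Testing the Criterion

**Lemma 5.3.** *The active arcs of a given S-set $B$ can be found in $\mathrm O(m\gamma)$ time.*

*Proof.* Construct a decomposition tree of $B$. For distinct $u,v\in B$, let $e(u,v)$ be the arc at the smallest node containing both, directed from the child containing $u$ to the other child. These arcs can be tabulated in $\mathrm O(m^2)$ time.

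Let $\mathcal A(u,v)$ be the set of arcs on mixed paths in $B$ from $u$ to $v$. Then $\mathcal A(u,u)=\emptyset$, and for $e=e(u,v)$ we have

$$\mathcal A(u,v)=\{e\}\ \cup\bigcup_{t\in T(e)\cap B}\mathcal A(u,t)\ \cup\bigcup_{h\in H(e)\cap B}\mathcal A(h,v).$$

Indeed, Lemma 3.3 splits every path in this way. Conversely, paths from $u$ to $t$ and from $h$ to $v$ always exist. By the same lemma, their columns and the nodes of their arcs lie in different children, so they combine with $e$ into a mixed path.

Represent the recurrence by a digraph with edges from $(u,v)$ to $(u,e)$ and $(e,v)$, from $(u,e)$ to each $(u,t)$, and from $(e,v)$ to each $(h,v)$. Its size is $\mathrm O(m\gamma)$. The active arcs are the arcs $e(u,v)$ for which $(u,v)$ is reachable from $(K^+\cap B)\times(K^-\cap B)$. $\square$

**Theorem 5.4.** *Given arbitrary sign patterns of $A$, $b$, and $c$, we can decide in $\mathrm O(m\gamma)$ time whether $\mathrm{LP}(A,b,c)$ is sign-solvable and has an optimal solution. If so, we obtain the optimal support and the sign pattern of an optimal vertex within the same time.*

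*Proof.* Reject if $g\notin\operatorname{core}(W)$. Otherwise reduce the program and run $\mathsf{GrowTree}$. Reject if it fails, or if its output $P'$ omits $g$ or has a mixed cycle. Find an S-set $B'\subseteq P'$ and compute its active arcs. Accept, and return $P'$ and $B'$, if and only if $B'$ is closed and $P(B')=P'$.

By Theorem 4.1, an accepted program has the required properties and the output is correct. Conversely, if the program has these properties, Lemma 5.2 shows that $P'$ is its optimal support, and Theorem 4.1 shows that all tests succeed. $\square$

For a program known to be sign-solvable, rejection means that it has no optimal solution. Hence Theorem 5.4 solves every sign-solvable program.

## 6 A Nearly Linear Algorithm

In this section, $\mathrm{LP}(A,b,c)$ and $\mathrm{LP}(A,b,0)$ are both assumed to be sign-solvable. For a totally sign-nonsingular program, the first assumption is [8, Theorem 5.1]. The second holds because the sign pattern of a totally sign-nonsingular matrix of full row rank determines the sign patterns of its null vectors; see [9] and [8, Theorem 4.1].

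### 6.1 Algorithm Outline

**Algorithm:** $\mathsf{FastSign}(A,b,c)$

**Step 1:** If $g\notin\operatorname{core}(W)$, return that the program is infeasible. Otherwise reduce it.

**Step 2:** If $c_j>0$ for some $j\in\operatorname{core}(V)$, return that the program is unbounded.

**Step 3:** Construct a decomposition tree of $W$, and compute the optimal support $P$ by Procedure $\mathsf{OptSupport}$ below.

**Step 4:** Return $P$ and an S-set contained in $P$.

By Corollary 4.4(a), the reduced program has no mixed cycle. It therefore has a decomposition tree, and it is feasible by Lemma 3.4. Corollary 4.4(b) justifies Step 2. Everything except $\mathsf{OptSupport}$ takes $\mathrm O(\gamma)$ time.

### 6.2 Demanded Arcs

Fix the decomposition tree of $W$. For an arc $e$, let $L(e)$ and $R(e)$ be the children of its node that contain $T(e)$ and $H(e)$, respectively.

We perform a single propagation from $K^-$, in which only certain arcs may fire. The restriction is similar in spirit to the goal-directed evaluation of logic programs [2]. At any moment, *targets* and *demanded arcs* are defined recursively from the root.

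- A target of a node $\nu$ is a column of $\nu$ that lies in $K^+$ or in the head of a demanded arc whose node strictly contains $\nu$.
- An arc $e$ at $\nu$ is demanded if $\bar e$ has not fired and $L(e)$ contains a target of $\nu$.

The targets of $R(e)$ are thus the targets of $\nu$ lying in $R(e)$, together with $H(e)$ if $e$ is demanded.

Unwinding the recursion, $e$ is demanded if and only if it has a *chain*. This is a sequence of arcs $e_1,\dots,e_k=e$, none of whose reverses has fired, with columns $s_0,\dots,s_{k-1}$ such that

$$s_0\in K^+\cap L(e_1),\qquad s_t\in H(e_t)\cap L(e_{t+1})\quad(1\le t<k),$$

and such that $R(e_t)$ contains the node of $e_{t+1}$ for $t<k$. In particular, the set of demanded arcs can only shrink as arcs fire.

An arc $e$ is *ready* if it is demanded, $H(e)\subseteq D$, and $T(e)\not\subseteq D$.

**Procedure:** $\mathsf{OptSupport}$

**Step 1:** Set $D=K^-$. While some arc is ready, fire a ready arc whose node is deepest.

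**Step 2:** Let $E$ be the set of demanded arcs $e$ with $H(e)\subseteq D$. Set $C=K^+$. While some $e\in E$ satisfies $(T(e)\cup R(e))\cap C\ne\emptyset$ and $H(e)\not\subseteq C$, add $H(e)$ to $C$.

**Step 3:** Return $\operatorname{core}(W\setminus(D\setminus C))$.

**Example 2.** Consider maximizing $-x_1$ subject to

$$x_1+x_2=1,\qquad x_1-x_2-x_3=0,\qquad x_2-x_3-x_4=0,\qquad x\ge0.$$

The three rows successively split off $g$, $1$, and $2$. Initially $D=\{g,1\}$, and all arcs except $(1,-)$ are demanded. The arc $(2,+)$ fires and marks columns 2 and 3. An unrestricted propagation would now fire $(3,+)$ and mark column 4. However, $(2,-)$ has ceased to be demanded, and hence so has $(3,+)$. Step 2 gives $C=\{g,1,2\}$, and the output is $\{g,1,2,4\}$.

### 6.3 Correctness

For the analysis, fix a closed S-set $B$, which exists by Theorem 4.1, and put $P=P(B)$. The word "active" refers to $B$. We call a node *lit* if it meets $D\cap B$.

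Any two columns of $B$ are joined by a mixed path in $B$. Lemma 3.3 therefore gives two facts. A leaf contains at most one column of $B$. If both children of a node meet $B$, then both sides of its row meet $B$.

**Lemma 6.1.** *If $e$ is demanded and $R(e)$ is lit, then $e$ is active. Consequently, every target of a lit node belongs to $B$.*

*Proof.* Take a chain for $e$ and a column $v\in R(e)\cap D\cap B$. Let $\pi$ be a trace of $v$ in $B$, ending at $w\in K^-$. Note that $v\in R(e_t)$ for all $t$.

The trace does not use $\bar e_t$, which has not fired. Nor does it use $e_t$. If it did, its initial segment ending just after $e_t$ would have both ends in $R(e_t)$ and visit $L(e_t)$, contrary to Lemma 3.3. Thus $\pi$ avoids all rows of the chain.

We prove by induction on $t$ that $e_t$ is active. Since $B$ is closed, the induction hypothesis gives $s_0,\dots,s_{t-1}\in B$. Choose a selection of $B$ that contains $\pi$ and in which, for each $r<t$, the edge of $e_r$ has $s_r$ as its end in $H(e_r)$. For $r\le t$, the path in this tree from $s_{r-1}\in L(e_r)$ to $v\in R(e_r)$ uses $e_r$, by Lemma 3.3. Hence the path from $s_0$ to $v$ passes through $e_1,s_1,\dots,s_{t-1},e_t$. Since $\pi$ avoids the edge of $e_t$, the path from $s_0$ to $w$ also uses $e_t$. So $e_t$ is active.

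Finally, a target of a lit node $\nu$ lies in $K^+$ or in the head of a demanded arc $e'$ with $\nu\subseteq R(e')$. Such an arc is active, so the target belongs to $B$. $\square$

**Lemma 6.2.** *If $\nu$ is lit and no arc at or below $\nu$ is ready, then every target of $\nu$ is marked.*

*Proof.* We use induction from the leaves. A target $s$ belongs to $B$ by Lemma 6.1. If $\nu$ is a leaf, $s$ is its only column in $B$, and hence is marked.

Otherwise let $e$ be the arc at $\nu$ with $s\in L(e)$. By induction, it suffices to show that $L(e)$ is lit. Suppose it is not. Then $R(e)$ is lit and both children meet $B$. So $T(e)$ contains a column of $B$, which must be unmarked. In particular $\bar e$ has not fired, and $e$ is demanded. Induction applied to $R(e)$ gives $H(e)\subseteq D$. Thus $e$ is ready, a contradiction. $\square$

The rule of firing a deepest arc is needed for the next lemma.

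**Lemma 6.3.** *If at some moment $e$ is demanded and $R(e)$ is lit, then $e$ remains demanded.*

*Proof.* Take a chain for $e$. All the nodes $R(e_t)$ are lit, and they stay lit. Consider the first moment at which some $\bar e_t$ is about to fire. No deeper arc is ready, and the columns of $H(e_t)$ are targets of $R(e_t)$. Lemma 6.2 gives $T(\bar e_t)=H(e_t)\subseteq D$, so $\bar e_t$ is not ready. Hence there is no such moment, and the chain persists. $\square$

From now on we consider the state after Step 1. No arc is ready, so Lemma 6.2 applies to every lit node, and both sides of every arc in $E$ are marked. The root is lit because $g\in D\cap B$. Therefore $K^+\subseteq D$.

**Lemma 6.4.** *Every lit node has a target. If both children of a node are lit, one of the two arcs at that node belongs to $E$.*

*Proof.* Let $e$ be an arc at $\nu$ such that $L(e)$ contains a target of $\nu$ and $R(e)$ is lit. By Lemma 6.1 both children meet $B$, and hence so do both sides of $e$.

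If $\bar e$ has not fired, then $e$ is demanded, and $e\in E$ by Lemma 6.2. If $\bar e$ has fired, then at that moment it was demanded and its head contained a marked column of $B$. Lemma 6.3 gives $\bar e\in E$. In either case $R(e)$ has a target, namely a column of $H(e)$ or a target of $\nu$ that makes $\bar e$ demanded.

The root has the target $g$. Induction from the root now proves the first assertion, and the argument above then proves the second. $\square$

**Lemma 6.5.** *Procedure $\mathsf{OptSupport}$ returns $P$.*

*Proof.* We establish three relations:

$$C=D\cap B,\qquad N(B)\subseteq D,\qquad D\cap P\subseteq B.\tag{5}$$

Initially $C=K^+\subseteq D\cap B$. Suppose $C\subseteq D\cap B$ when Step 2 uses an arc $e$. If $R(e)$ meets $C$, it is lit. If $T(e)$ meets $C$, then the marked set $H(e)$ meets $B$, and again $R(e)$ is lit. By Lemma 6.1, $H(e)\subseteq D\cap B$. Hence $C\subseteq D\cap B$ throughout.

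For the reverse inclusion, we prove the following by induction from the leaves: if $\nu$ is lit and all its targets belong to the final set $C$, then $\nu\cap D\cap B\subseteq C$. For a leaf, its only column in $B$ is a target, by Lemmas 6.1 and 6.4.

Let $\nu$ be internal, and first consider a child $R(e)$ that contains a target of $\nu$. This child meets $C$ and is therefore lit. If $e$ is demanded, then $e\in E$ by Lemma 6.2, and Step 2 ensures $H(e)\subseteq C$. Thus all targets of $R(e)$ are in $C$, and induction applies to it.

Next consider a lit child $R(e)$ that contains no target of $\nu$. By Lemma 6.4, $L(e)$ contains one. By the previous case, $L(e)$ is lit and $L(e)\cap D\cap B\subseteq C$. Since $\bar e$ is not demanded, Lemma 6.4 gives $e\in E$. The tail of $e$ is marked and meets $B$, so it meets $C$. Hence $H(e)\subseteq C$, and induction applies to $R(e)$. Applying the statement to the root, whose targets form $K^+$, we obtain $C=D\cap B$.

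For the second relation, take a mixed path in $B$ with two distinct marked ends, and split it as in Lemma 3.3. Both children of the splitting node are lit, so both sides of its row are marked, by Lemma 6.4. The two remaining subpaths again have marked ends. By induction on the length, both sides of every row on the path are marked. Since $K^+\cup K^-\subseteq D$, the tail of every active arc is marked. Thus $N(B)\subseteq D$.

We prove the third relation by induction over the firings. It holds initially, since $K^-\setminus B\subseteq N(B)$ and $P$ avoids $N(B)$. Suppose $e$ fires and marks $j\in P$. As $P$ is balanced, $H(e)$ contains a column of $P$. This column was already marked, so it belongs to $B$. By Lemma 6.1, $e$ is active. Hence $j\in B\cup N(B)$, and so $j\in B$.

By (5), $P\subseteq W\setminus(D\setminus C)\subseteq W\setminus N(B)$. The outer two sets both have core $P$, and therefore so does the middle one. $\square$

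### 6.4 Complexity Analysis

We use the dynamic trees of Sleator and Tarjan [13]. On a rooted tree with $\mathrm O(m)$ nodes carrying numbers, they support two operations in $\mathrm O(\log m)$ time each: adding a constant along the path from a node to the root, and finding a node of minimum value on such a path. An addition along a path from a node to one of its ancestors takes two operations.

**Theorem 6.6.** *Suppose that $\mathrm{LP}(A,b,c)$ and $\mathrm{LP}(A,b,0)$ are both sign-solvable, as is the case when $\mathrm{LP}(A,b,c)$ is totally sign-nonsingular. From the sign patterns alone, Algorithm $\mathsf{FastSign}$ determines in $\mathrm O(\gamma\log m)$ time whether the program is infeasible, is unbounded, or has an optimal solution. In the last case it returns the optimal support and the sign pattern of an optimal vertex. Given the magnitudes, this vertex can be computed with $\mathrm O(\gamma+m\log m)$ further arithmetic operations.*

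*Proof.* Correctness follows from Section 6.1, Lemma 6.5, and Theorem 4.1. The last assertion follows from Lemma 3.4. It remains to implement $\mathsf{OptSupport}$ on the decomposition tree, which has at most $2m+1$ nodes.

We maintain a set of *live* arcs, initially all arcs. For each node $\mu$ other than the root, put

$$\kappa(\mu)=|K^+\cap\mu|+\bigl|\{(e,j)\mid e\text{ is live},\ j\in H(e)\cap\mu,\ \mu\subsetneq R(e)\}\bigr|.$$

Withdraw a live arc $e$ whenever $\bar e$ has fired or $\kappa(L(e))=0$. A demanded arc is never withdrawn. When no withdrawal is possible, induction from the root shows that every live arc is demanded. Exhausting the withdrawals at the start and after each firing therefore maintains exactly the demanded arcs.

A pair $(e,j)$ contributes one to $\kappa$ along the path from the leaf containing $j$ up to, but excluding, $R(e)$. There are at most $\gamma$ such pairs, and each is inserted once and removed at most once. The initial zeros of $\kappa$ are found by a scan. After each removal, we find the new zeros by repeated minimum queries from the leaf of $j$. A node with $\kappa=0$ is never decremented again, so we raise its stored value to one when it is reported, and we store a positive value at the root. Each node is then reported at most once. Altogether there are $\mathrm O(\gamma)$ tree operations.

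For each side of each row, we count its unmarked columns. When the head of an arc becomes completely marked, we insert the arc into a heap ordered by depth. An extracted arc fires if it is ready and is discarded otherwise. A discarded arc cannot become ready later, because $D$ grows and the set of demanded arcs shrinks. Thus Step 1 takes $\mathrm O(\gamma\log m)$ time.

In Step 2, when a column enters $C$, we scan its nonzero entries and flag the nodes containing it, climbing from its leaf to the first node already flagged. This detects every arc $e$ for which $T(e)\cup R(e)$ meets $C$, in $\mathrm O(\gamma)$ time in total. Step 3 is one core computation. The running time is therefore $\mathrm O(\gamma\log m)$. $\square$
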